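\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\z}{\mathrm{z}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tpi}{\widetilde{\pi}}

\begin{document}

\title{A short proof of the inefficiency formula for Markov chain Monte Carlo
with an unbiased likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replacing the likelihood in a Metropolis--Hastings chain by an unbiased
estimator inflates the asymptotic variances of ergodic averages. Doucet, Pitt,
Deligiannidis and Kohn bounded this inflation by computing exactly the
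inefficiency of a slower chain whose acceptance probability factorizes. We give
a short and self-contained proof of their theorem. It consists of completing a
square and maximizing over bounded functions, so that a chain and its jump
chain lead to the same maximization problem. No central limit theorem,
martingale, spectral measure or unbounded operator is used. The four ergodicity
assumptions of the original theorem are reduced to positivity of the acceptance
rate.
\end{abstract}

\noindent\textit{Keywords:} Asymptotic variance, Dirichlet form, Jump chain,
Metropolis--Hastings algorithm, Pseudo-marginal algorithm.

\section{Introduction}

Metropolis--Hastings algorithms driven by unbiased estimates of the target go
back to \citet{lin2000} and \citet{beaumont2003}, and have been known as
pseudo-marginal algorithms since \citet{AR2009}. To tune them, one needs to
know how the noise in the estimate affects the inefficiency, or integrated
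autocorrelation time, of the chain. \citet{pitt2012} answered this question
when the proposal is the posterior. For general proposals, Theorem~1 of
\citet{DPDK} bounds the inefficiency by that of an auxiliary chain, and gives a
formula for the latter in which the parameter and the noise are separated. The
tuning guidelines of that paper are derived from this theorem.

The hard step in its proof is an identity between the inefficiency of a chain
and that of its jump chain, the sequence of accepted states. \citet{DPDK}
establish it by extending an operator between two Hilbert spaces and then
matching the variances in two central limit theorems. The closest later work is
that of \citet{DL}, who apply the variational formula of \citet{CPS} to jump
chains. However, their argument yields one inequality, and the theorem also
needs the opposite one. For this they cite \citet{DPDK}, remarking that a
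further analysis of the operator would replace the central limit theorems.
\citet{sherlock2024} uses the variational formula to obtain a simple bound for
the pseudo-marginal chain, but assumes that the exact chain has a spectral gap
and does not obtain the exact formula.

This article proves the whole theorem from one elementary proposition. We
restrict the variational formula to bounded test functions. The quantity to be
maximized and the set over which it is maximized are then the same for a chain
and for its jump chain, so no identity between them remains to be proved. One
truncated test function supplies the required integrability, and the same
formula orders the pseudo-marginal and auxiliary chains. The argument invokes no
theorem from the Markov chain literature.

\section{The exact and pseudo-marginal chains}

We keep the notation of \citet{DPDK}. Let $\pi$ be a posterior density on
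$\Theta\subseteq\mathbb{R}^d$ and $q(\theta,\vartheta)$ a proposal density. A
density and its distribution share a symbol. The exact Metropolis--Hastings
kernel is
\[
Q_\ex(\theta,\rd\vartheta)
=q(\theta,\vartheta)\alpha_\ex(\theta,\vartheta)\,\rd\vartheta
+\{1-\varrho_\ex(\theta)\}\delta_\theta(\rd\vartheta),
\qquad
\varrho_\ex(\theta)=\int q(\theta,\vartheta)\alpha_\ex(\theta,\vartheta)\,\rd\vartheta,
\]
where $\alpha_\ex=\min(1,r_\ex)$ and
$r_\ex(\theta,\vartheta)=\pi(\vartheta)q(\vartheta,\theta)/\{\pi(\theta)q(\theta,\vartheta)\}$,
with $r_\ex=\infty$ if the denominator vanishes. Write $Z$ for the error in the
logarithm of an unbiased likelihood estimator. The standing assumption of
\citet{DPDK} is as follows.

\begin{assumption}\label{as:noise}
The error $Z$ has the same density $g$ for every $\theta$, and
$\int e^z g(z)\,\rd z=1$.
\end{assumption}

Put $\pi_\z(z)=e^zg(z)$ and $\overline{\pi}=\pi\otimes\pi_\z$. From the state
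$(\theta,z)$, the pseudo-marginal kernel $Q$ proposes $(\vartheta,w)$ with
density $q(\theta,\vartheta)g(w)$, moves there with probability
\[
\alpha_Q=\min\{1,e^{w-z}r_\ex(\theta,\vartheta)\},
\]
and otherwise stays where it is. Being Metropolis--Hastings kernels, $Q_\ex$
and $Q$ are reversible with respect to $\pi$ and $\overline{\pi}$ respectively.
We need only one further condition.

\begin{assumption}\label{as:positive}
For $\pi$-almost every $\theta$, $\varrho_\ex(\theta)>0$.
\end{assumption}

Assumption~\ref{as:positive} holds if $Q_\ex$ is ergodic in the sense of
\citet{DPDK}, that is, $\psi$-irreducible. Indeed, a zero of $\varrho_\ex$ is an
absorbing state, so it must carry all the mass of $\psi$. There is therefore at
most one zero, and $\pi$ has no atoms.

\section{Main results}

\subsection{Outline}

The auxiliary kernel $Q^*$ of \citet{DPDK} makes the same proposals as $Q$, but
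accepts them with probability
\[
\alpha_{Q^*}=\alpha_\ex(\theta,\vartheta)\,\alpha_\z(z,w),
\qquad
\alpha_\z(z,w)=\min(1,e^{w-z}).
\]
It is $\overline{\pi}$-reversible, because
$\pi(\theta)q(\theta,\vartheta)\alpha_\ex(\theta,\vartheta)$ and
$\pi_\z(z)g(w)\alpha_\z(z,w)$ are symmetric functions. Its acceptance rate at
$(\theta,z)$ is $\varrho_\ex(\theta)\varrho_\z(z)$, where
\[
\varrho_\z(z)=\int g(w)\alpha_\z(z,w)\,\rd w>0 .
\]
Section~\ref{sec:general} states the general proposition,
Section~\ref{sec:bounding} states the theorem for $Q^*$, and
Section~\ref{sec:discussion} compares the argument with earlier ones. Complete
proofs are in the Appendix.

\subsection{Inefficiency of reversible chains with rejections}\label{sec:general}

For a finite measure $\mu$, write $\mu(f)=\int f\,\rd\mu$ and
$\langle f_1,f_2\rangle_\mu=\mu(f_1f_2)$, and let $L^2_0(\mu)$ consist of the
$f\in L^2(\mu)$ with $\mu(f)=0$. All functions are real and measurable. A
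$\mu$-reversible Markov kernel $P$ is self-adjoint on $L^2(\mu)$ and, by
Jensen's inequality, has norm at most one.

Now let $\mu$ be a probability measure, $h\in L^2(\mu)$ and $\bar h=h-\mu(h)$.
If $\mu(\bar h^2)>0$, the autocorrelations and the inefficiency of $h$ are
defined by
\begin{equation}\label{eq:IF}
\phi_n(h,P)=\frac{\langle\bar h,P^n\bar h\rangle_\mu}{\mu(\bar h^2)},
\qquad
1+\IF(h,P)=2\lim_{s\uparrow1}\sum_{n=0}^\infty s^n\phi_n(h,P).
\end{equation}
If $\mu(\bar h^2)=0$, we set $\phi_n(h,P)=0$. It is shown below that the limit
always exists in $[0,\infty]$.

\begin{remark}
This is the usual inefficiency. By Abel's theorem, it equals
$1+2\sum_{n\geq1}\phi_n(h,P)$ whenever that series converges or diverges to
$+\infty$. It also equals the spectral expression
$\int(1+\lambda)(1-\lambda)^{-1}e(\rd\lambda)$ used by \citet{DPDK}, where
$\phi_n(h,P)=\int\lambda^ne(\rd\lambda)$, even for periodic chains. This is
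because $s/(1-s\lambda)$ increases to $1/(1-\lambda)$ for $|\lambda|\leq1$.
\end{remark}

For $h\in L^2_0(\mu)$, define
\begin{equation}\label{eq:V}
\begin{split}
V(h,P)&=\sup_{f\text{ bounded}}\{2\mu(hf)-\mathcal{E}(f,P)\},\\
\mathcal{E}(f,P)&=\frac12\iint\mu(\rd x)P(x,\rd y)\{f(y)-f(x)\}^2 .
\end{split}
\end{equation}
Consider any decomposition
\begin{equation}\label{eq:split}
P(x,\rd y)=\varrho(x)\tP(x,\rd y)+\{1-\varrho(x)\}\delta_x(\rd y),
\end{equation}
where $\tP$ is a Markov kernel and $0<\varrho\leq1$ almost everywhere. When
$\varrho$ is the acceptance rate, $\tP$ is the jump kernel studied by
\citet{DR2011}. The last term of \eqref{eq:split} is carried by the diagonal,
so the measure $\mu(\rd x)\varrho(x)\tP(x,\rd y)$ is symmetric. Thus $\tP$ is
reversible with respect to
$\widetilde{\mu}(\rd x)=\varrho(x)\mu(\rd x)/\mu(\varrho)$, and its
autocorrelations are computed under $\widetilde{\mu}$.

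\begin{proposition}\label{prop:V}
Let $P$ be a $\mu$-reversible kernel satisfying \eqref{eq:split}, and let
$h\in L^2_0(\mu)$ be non-zero. Then
\begin{enumerate}
\item[(i)] $\mu(h^2/\varrho)\leq2V(h,P)$;
\item[(ii)] if $\mu(h^2/\varrho)<\infty$, then
$h/\varrho\in L^2_0(\widetilde{\mu})$, the limit defining $\IF(h/\varrho,\tP)$
exists, and
\begin{equation}\label{eq:Vjump}
2V(h,P)=\mu(h^2/\varrho)\{1+\IF(h/\varrho,\tP)\},
\end{equation}
where both sides may be infinite.
\end{enumerate}
\end{proposition}

The left side of \eqref{eq:Vjump} does not depend on the decomposition. Every
$P$ has the trivial decomposition $\varrho=1$, $\tP=P$, so the limit in
\eqref{eq:IF} exists and
\begin{equation}\label{eq:Vplain}
2V(h,P)=\mu(h^2)\{1+\IF(h,P)\}.
\end{equation}
Equating \eqref{eq:Vjump} and \eqref{eq:Vplain} gives the jump chain identity,
Proposition~2 of \citet{DPDK}.

\subsection{Inefficiency of the auxiliary chain}\label{sec:bounding}

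Define the Markov kernels
\[
\tQ_\ex(\theta,\rd\vartheta)
=\frac{q(\theta,\vartheta)\alpha_\ex(\theta,\vartheta)\,\rd\vartheta}{\varrho_\ex(\theta)},
\qquad
\tQ_\z(z,\rd w)=\frac{g(w)\alpha_\z(z,w)\,\rd w}{\varrho_\z(z)},
\]
with $\tQ_\ex(\theta,\cdot)=\delta_\theta$ on the null set where
$\varrho_\ex(\theta)=0$. They are reversible with respect to
\[
\tpi(\rd\theta)=\frac{\varrho_\ex(\theta)\pi(\rd\theta)}{\pi(\varrho_\ex)},
\qquad
\tpi_\z(\rd z)=\frac{\varrho_\z(z)\pi_\z(\rd z)}{\pi_\z(\varrho_\z)}.
\]
By construction, $Q_\ex$ satisfies \eqref{eq:split} with $\varrho=\varrho_\ex$
and $\tP=\tQ_\ex$. As \citet{DPDK} observed, $Q^*$ satisfies it with
\begin{equation}\label{eq:product}
\varrho=\varrho_\ex\varrho_\z,
\qquad
\tP=\tQ^*=\tQ_\ex\otimes\tQ_\z,
\qquad
\widetilde{\mu}=\tpi\otimes\tpi_\z,
\end{equation}
since its proposal density and its acceptance probability are both products.

The following lemma makes the series in the theorem converge. It rests on the
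minorization in Lemma~3 of \citet{DL}, whose short proof we include.

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as:noise},
$|\phi_n(f,\tQ_\z)|\leq\{1-\pi_\z(\varrho_\z)\}^n$ for all
$f\in L^2(\tpi_\z)$ and $n\geq0$.
\end{lemma}

A function of $\theta$ is also regarded as a function of $(\theta,z)$.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:positive} hold. Let
$h\in L^2(\pi)$ have positive variance, and put $\bar h=h-\pi(h)$. Then
\begin{enumerate}
\item[(i)] $\IF(h,Q)\leq\IF(h,Q^*)$;
\item[(ii)] $\IF(h,Q^*)$ is finite if and only if $\IF(h,Q_\ex)$ and
$\pi_\z(1/\varrho_\z)$ are both finite;
\item[(iii)] if $\IF(h,Q^*)$ is finite, then
\begin{multline}\label{eq:main}
\IF(h,Q^*)=\frac{1+\IF(h,Q_\ex)}{\pi_\z(\varrho_\z)}-1\\
+\frac{2\{1+\IF(h,Q_\ex)\}}{1+\IF(\bar h/\varrho_\ex,\tQ_\ex)}
\left\{\pi_\z(1/\varrho_\z)-\frac{1}{\pi_\z(\varrho_\z)}\right\}
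\sum_{n=0}^\infty\phi_n(\bar h/\varrho_\ex,\tQ_\ex)\,\phi_n(1/\varrho_\z,\tQ_\z),
\end{multline}
where every term is well defined and finite, and the series converges
absolutely.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~1 of \citet{DPDK} asserts (i) and \eqref{eq:main} when
$\IF(h,Q^*)<\infty$ and the four kernels $Q_\ex$, $Q^*$, $\tQ_\ex$ and $\tQ^*$
are ergodic. Ergodicity of $Q_\ex$ alone implies Assumption~\ref{as:positive},
so Theorem~\ref{th:main} contains that result. Their formula is written with
$h/\varrho_\ex$, the function $h$ being centred in the first line of their
proof. We have made the centring explicit.
\end{remark}

\subsection{Discussion}\label{sec:discussion}

The original proof has five ingredients, which are replaced as follows.
\begin{enumerate}
\item Square integrability of $h/\varrho$ and finiteness of its inefficiency
come there from three lemmas on the domains of the unbounded operators
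$(I-P)^{-1/2}$ and $(I-\tP)^{-1/2}$. Here the first comes from one test
function, and the second is part of \eqref{eq:Vjump}.
\item The jump chain identity comes there from the martingale approximation of
\citet{KV}, a central limit theorem at random times, and a central limit
theorem outside stationarity based on \citet{WW}. Here it is
Proposition~\ref{prop:V} read twice.
\item The comparison of $Q$ with $Q^*$ is quoted there from \citet{peskun1973}
and \citet{tierney1998}. Here it is immediate from \eqref{eq:Vplain}.
\item Finiteness of $\IF(h,Q_\ex)$ is deduced there from a theorem of
\citet{AV2015}. Here it is not needed in advance, because the calculation
allows infinite values.
\item The parameter and the noise are separated there by a double spectral
integral. Here two sequences of lagged moments are multiplied.
\end{enumerate}
The route indicated in Remark~1 of \citet{DL} removes the limit theorems in the
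second item. It does so by showing that $h\mapsto h/\varrho$ is an isometry
between spaces defined through $(I-P)^{-1/2}$ and $(I-\tP)^{-1/2}$, so it keeps
the operator analysis of the first item.

The tools used here are not new. The variational formula over $L^2(\mu)$, and
its use to order asymptotic variances, go back to \citet{CPS}; see also
\citet{AV2016} and \citet{sherlock2018}. Discounting is used in the same way by
\citet{KV} and \citet{tierney1998}, and \citet{FV} compare chains with
different invariant distributions by these means. The invariance of a Dirichlet
form under a change of time is classical \citep{FOT}, and for jump chains the
relation \eqref{eq:same} below appears in the proof of Theorem~1 of \citet{DL}.
That proof maximizes over $L^2(\mu)$ for one chain and over the possibly larger
space $L^2(\widetilde{\mu})$ for the other, and it starts from the assumption
that $h/\varrho\in L^2(\widetilde{\mu})$. This is why it gives only one
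direction. Our contribution is to remove both obstacles, by using bounded
functions and by Proposition~\ref{prop:V}(i), and to derive the full theorem
from the resulting formula.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
Put $\nu(\rd x)=\varrho(x)\mu(\rd x)$ and $u=h/\varrho$. Then $u\in L^1(\nu)$,
$\nu(u)=0$ and $\nu(u^2)=\mu(h^2/\varrho)$, and $\tP$ is self-adjoint on
$L^2(\nu)$ with norm at most one. The diagonal term of \eqref{eq:split}
contributes nothing to $\mathcal{E}(f,P)$, so we may replace
$\mu(\rd x)P(x,\rd y)$ by $\nu(\rd x)\tP(x,\rd y)$ in \eqref{eq:V}. Expanding
the square gives, for bounded $f$,
\begin{equation}\label{eq:same}
2\mu(hf)-\mathcal{E}(f,P)=2\nu(uf)-\langle f,(I-\tP)f\rangle_\nu .
\end{equation}

The right side is at least $2\nu(uf)-2\nu(f^2)$. Taking
$f=\frac12u\,\mathbb{I}(|u|\leq k)$ yields
$V(h,P)\geq\frac12\nu\{u^2\,\mathbb{I}(|u|\leq k)\}$, and (i) follows as
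$k\to\infty$.

For (ii), we have $u\in L^2_0(\nu)=L^2_0(\widetilde{\mu})$. Fix $0<s<1$. The
operator $T=s^{-1}I-\tP$ on $L^2(\nu)$ is bounded, self-adjoint and positive,
and the norm-convergent series $v=\sum_{n\geq0}s^{n+1}\tP^nu$ solves $Tv=u$.
Hence, for $f\in L^2(\nu)$,
\[
2\langle u,f\rangle_\nu-\langle f,Tf\rangle_\nu
=\langle u,v\rangle_\nu-\langle f-v,T(f-v)\rangle_\nu .
\]
The last inner product is non-negative, and it tends to zero along the bounded
functions $f=v\,\mathbb{I}(|v|\leq k)$. The supremum of the left side over
bounded $f$ is therefore $\langle u,v\rangle_\nu$. By \eqref{eq:same}, this
says that
\[
\sup_{f\text{ bounded}}\bigl\{2\mu(hf)-\mathcal{E}(f,P)-(s^{-1}-1)\nu(f^2)\bigr\}
=\mu(h^2/\varrho)\sum_{n=0}^\infty s^{n+1}\phi_n(u,\tP).
\]
The expression in braces increases to $2\mu(hf)-\mathcal{E}(f,P)$ as
$s\uparrow1$. Since the suprema over $s$ and $f$ commute, the left side
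increases to $V(h,P)$, which proves \eqref{eq:Vjump}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Put $c=\pi_\z(\varrho_\z)$. Since $\int e^wg(w)\,\rd w=1$, we have
$\varrho_\z(z)\leq\min(1,e^{-z})$, and so
$\varrho_\z(z)\varrho_\z(w)\leq\min(e^{-z},e^{-w})$. Therefore
\[
\tQ_\z(z,\rd w)=\frac{\min(e^{-z},e^{-w})}{\varrho_\z(z)}\,\pi_\z(\rd w)
\geq\varrho_\z(w)\pi_\z(\rd w)=c\,\tpi_\z(\rd w).
\]
The non-negative kernel $R(z,\rd w)=\tQ_\z(z,\rd w)-c\,\tpi_\z(\rd w)$ has mass
$1-c$ and satisfies $\tpi_\z R=(1-c)\tpi_\z$. If $f\in L^2_0(\tpi_\z)$, then
$\tQ_\z f=Rf$ has mean zero, and $(Rf)^2\leq(1-c)R(f^2)$ by the
Cauchy--Schwarz inequality. Integrating against $\tpi_\z$ shows that $\tQ_\z$
has norm at most $1-c$ on $L^2_0(\tpi_\z)$, which gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Shifting and rescaling $h$ changes nothing in the statement, so let $\pi(h)=0$
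and $\pi(h^2)=1$. By \eqref{eq:Vplain}, $1+\IF(h,P)=2V(h,P)$ when $P$ is
$Q_\ex$, $Q$ or $Q^*$.

The product $\alpha_\ex\alpha_\z$ exceeds neither $1$ nor $e^{w-z}r_\ex$, so
$\alpha_{Q^*}\leq\alpha_Q$. Hence $\mathcal{E}(f,Q^*)\leq\mathcal{E}(f,Q)$ for
every bounded $f$, and $V(h,Q)\leq V(h,Q^*)$. This proves (i).

Put $A=\pi(h^2/\varrho_\ex)\geq1$, $B=\pi_\z(1/\varrho_\z)\geq1$ and
$c=\pi_\z(\varrho_\z)>0$. Proposition~\ref{prop:V}(i), applied to $Q_\ex$ and
to $Q^*$, gives
\begin{equation}\label{eq:AB}
A\leq1+\IF(h,Q_\ex),\qquad AB\leq1+\IF(h,Q^*).
\end{equation}
Each side of the equivalence in (ii) thus forces $A$ and $B$ to be finite, and
we may assume from now on that they are. Then $h/\varrho_\ex\in L^2_0(\tpi)$,
while $1/\varrho_\z$ has mean $1/c$ and second moment $B/c$ under $\tpi_\z$.
Write $a_n=\phi_n(h/\varrho_\ex,\tQ_\ex)$ and
$b_n=\phi_n(1/\varrho_\z,\tQ_\z)$. By \eqref{eq:product}, the function
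$h/(\varrho_\ex\varrho_\z)$ has mean zero and its lagged moments factorize, so
\[
\phi_n\{h/(\varrho_\ex\varrho_\z),\tQ^*\}
=a_n\,\frac{1/c^2+(B/c-1/c^2)b_n}{B/c}
=\frac{a_n}{B}\left\{\frac1c+\Bigl(B-\frac1c\Bigr)b_n\right\}.
\]
Proposition~\ref{prop:V}(ii), applied to $Q_\ex$ and to $Q^*$, now gives
\begin{align}
1+\IF(h,Q_\ex)&=A\{1+\IF(h/\varrho_\ex,\tQ_\ex)\}
=2A\lim_{s\uparrow1}\sum_{n=0}^\infty s^na_n,\label{eq:exact}\\
1+\IF(h,Q^*)&=2A\lim_{s\uparrow1}\sum_{n=0}^\infty
s^na_n\left\{\frac1c+\Bigl(B-\frac1c\Bigr)b_n\right\}.\notag
\end{align}
Since $|a_n|\leq1$, Lemma~\ref{lem:noise} gives $|a_nb_n|\leq(1-c)^n$. Hence,
by dominated convergence,
\begin{equation}\label{eq:final}
1+\IF(h,Q^*)=\frac{1+\IF(h,Q_\ex)}{c}
+2A\Bigl(B-\frac1c\Bigr)\sum_{n=0}^\infty a_nb_n ,
\end{equation}
and the series converges absolutely. The two inefficiencies in
\eqref{eq:final} are therefore finite or infinite together, which proves (ii).
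When they are finite, \eqref{eq:exact} shows that
$A=\{1+\IF(h,Q_\ex)\}/\{1+\IF(h/\varrho_\ex,\tQ_\ex)\}$, where the denominator
is finite and, by \eqref{eq:AB}, at least one. Substituting this into
\eqref{eq:final} gives \eqref{eq:main}.
\end{proof}

\end{document}
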